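# Learning with Turnover: The Lifetime Needed to Sustain Nash Equilibrium from Payoffs Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $n$-person game with two actions per player is repeated forever. In each period each player is replaced, with probability $1/T$, by a newcomer who knows nothing of the past. We show that players who see only their own actions and payoffs can sustain approximate Nash equilibrium in every such game exactly when the expected lifetime $T$ is exponentially large in $n$.

There are constants $c,\varepsilon_0>0$ with the following property. If $n$ is large and $T\le 2^{cn}$, then for any rules, whatever their memory and computing power, there is a game in which $\varepsilon_0$-equilibrium has probability at most $2^{-cn}$ at infinitely many dates. For rules that ignore the date, the same bound holds for its long-run frequency. Conversely, for each fixed $\varepsilon$, a variant of regret testing on a common calendar sustains $\varepsilon$-equilibrium once $T\ge 2^{Cn}$. If the players also see one another's actions, a lifetime polynomial in $n$ is enough.

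*Keywords:* learning, Nash equilibrium, regret testing, turnover, uncoupled dynamics

*JEL Classification Numbers:* C72, C73, D83

## 1 Keeping equilibrium

A learning rule is *uncoupled* if it makes no use of the other players' payoffs [11]. It is *radically uncoupled* if it makes no use of their actions either. Foster and Young [7] showed that this second restriction does not prevent learning. Their rule, regret testing, keeps play near Nash equilibrium with high probability in any finite two-person game. Germano and Lugosi [9] extended the approach to generic games with more players, and Young [19] and Babichenko [3] found further rules of this kind.

These rules find equilibrium by search, and the search can be long. Hart and Mansour [10] proved that uncoupled procedures need time exponential in the number of players to reach an exact equilibrium. Rubinstein [16] proved an exponential bound for approximate equilibrium in terms of payoff queries, and Babichenko and Rubinstein [4] extended it to all uncoupled procedures.

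There is a natural reply to these bounds. An equilibrium needs to be found only once. A society may have been playing for far longer than any of its members has lived, and a newcomer need only fit in with what the others are doing. On this view long-run convergence theorems remain relevant even though no individual witnesses the convergence.

This paper asks whether the reply is correct. We let the game run forever, replace the players one by one, and ask how long each must live. The answer turns on exactly the distinction that Foster and Young drew.

If actions are observed, the reply is correct. Players whose lives are polynomial in $n$ can conduct an exponentially long search over many generations, and then preserve its result.

If only payoffs are observed, the reply fails for every learning rule. Unless individual lives are exponentially long, there is a game in which equilibrium is exponentially rare, however long play continues. Exponentially long lives are also sufficient. Thus giving up observation raises the required lifetime from polynomial to exponential.

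The negative result differs from earlier ones in the resource that it limits. Hart and Mas-Colell [11, 12] and Babichenko [2, 3] restrict the form of the dynamics or the size of the players' memory. The bounds in [4, 10, 16] restrict the total duration of play. Here none of these is restricted. Turnover itself is familiar from the steady-state learning model of Fudenberg and Levine [8], who obtain Nash equilibrium in a limit of long lives and patience. Lykouris, Syrgkanis and Tardos [14] show that the welfare guarantees of regret-based learning can survive substantial turnover. Neither paper determines the lifetime needed for Nash equilibrium as the number of players grows.

## 2 Regret testing with turnover

We begin with the rule that succeeds when lives are long. A player holds a *hat*, which is his probability of choosing action 1. Hats are drawn uniformly from $[\lambda,1-\lambda]$ for a small $\lambda>0$, so both actions are always tried. A common calendar groups the periods into days of $s$ periods, and the days into cycles of $R$ days.

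**Step 1.** A newcomer draws a hat. He begins testing with his first full day.

**Step 2.** Throughout each day a player randomizes according to his hat. In the evening he uses his payoffs to estimate his regret. He *fails* the test if the estimate exceeds his tolerance.

**Step 3.** A player who fails becomes *restless* on the next day and stays so until the end of the cycle containing that day. A restless player draws a new hat every morning. Other players keep their hats.

**Step 4.** Every evening, after the test, each player raises his tolerance by a very small amount.

Steps 1 and 2 follow [7]. Step 3 lets dissatisfaction spread to everyone whom the searchers can disturb, and it makes the searchers stop together. Persistent moods appear in Young [19], and the value of enlarging the set of dissatisfied players was shown by Yongacoglu, Arslan, Pavel and Yüksel [18]. Step 4 ensures that a profile which has been accepted once is not later rejected because of a small sampling error.

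Under this rule a single replacement can set off a new search by the whole population. That looks wasteful. One might expect a better rule to teach the newcomer his part, or to store the equilibrium among the survivors. Our main result says that no such device can reduce the required lifetime below an exponential.

## 3 Formal definitions and main results

A *game* $G$ has $n$ roles, each with actions $\{0,1\}$, and payoff functions $u_i:\{0,1\}^n\to[0,1]$. A mixed profile is a point $x\in[0,1]^n$, where $x_i$ is the probability of action 1. The *regret* of role $i$ is

$$r_i(x)=\max_{a\in\{0,1\}}u_i(a,x_{-i})-u_i(x).$$

The profile is an *$\varepsilon$-equilibrium* if $r_i(x)\le\varepsilon$ for every $i$.

At date 1 every role has a new occupant. At the start of each later period, each occupant is independently replaced with probability $1/T$, where $1\le T<\infty$. On entry a player draws an independent private *seed*, which supplies any random choices he needs, such as his hats. His *record* is the list of his own actions and payoffs since entry.

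A *radically uncoupled rule* for role $i$ is a measurable map from the date $t$, the seed and the record to a probability $x_{i,t}$. Actions are drawn independently from these probabilities. Rules may differ across roles and may depend on $n$ and $T$, but not on $G$. A rule is *calendar-free* if it does not use the date. It may still use the player's age.

Write $P_G(t,\varepsilon)$ for the probability that $x_t$ is an $\varepsilon$-equilibrium of $G$. The rules *sustain $\varepsilon$-equilibrium* if, for every $G$, we have $P_G(t,\varepsilon)\ge1-\varepsilon$ at all sufficiently large $t$. This is the criterion of [7, Theorem 1].

**Theorem 1** *There are constants $\varepsilon_0,c>0$ such that the following holds for all sufficiently large $n$. If $T\le2^{cn}$, then for any radically uncoupled rules there is a game $G$ with*

$$P_G(t,\varepsilon_0)\le 2^{-cn}\quad\text{for infinitely many }t.$$

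*If the rules are calendar-free, then $\lim_t P_G(t,\varepsilon_0)$ exists and is at most $2^{-cn}$.*

**Theorem 2** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for every $n$, a single radically uncoupled rule used in all roles sustains $\varepsilon$-equilibrium whenever $T\ge2^{Cn}$. The rule uses the calendar and depends only on $n$ and $\varepsilon$.*

**Theorem 3** *Suppose that a player's record also contains the actions of the others during his own tenure. Then for every $n$ and $\varepsilon\in(0,1)$ there are rules that sustain $\varepsilon$-equilibrium whenever $T$ exceeds a fixed polynomial in $n$ and $1/\varepsilon$. The rules use the calendar and the players' role numbers.*

**Remark 1**

The probability in Theorem 1 is of the right order. By Lemma 7 below, players who simply draw their hats at random are in $\varepsilon_0$-equilibrium with probability $2^{-O(n)}$. In the worst game, therefore, short-lived learners improve on guessing by at most a constant factor in the exponent.

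**Remark 2**

Replacement can equally be read as a small chance that a player loses his memory. Theorem 1 allows unlimited memory between losses, arbitrarily small experimentation rates, and any scheme for signaling through payoffs.

**Remark 3**

The game in Theorem 1 depends on the rules. Also, the theorem concerns the usual requirement that *all* players nearly best reply. We make no claim about the weaker requirement that most of them do.

Before turning to the proof, we explain its main idea. A game that is hard to solve does not suffice, because play lasts forever. Nor does a hard game that occasionally switches between two versions, because both solutions could be remembered. We need a game that wanders among more versions than a lifetime of experience can cover. Yet the game must be fixed, and nobody in it can be ordered to wander.

The wandering comes from small coordination games. Every rule must hesitate between the equilibria of some such game, and turnover makes the players face that choice again and again. Many of these games together produce a random binary string. The string selects which hard game the remaining players face.

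## 4 Records, switches and hard games

Call the list of current records a *situation*.

**Lemma 1** *Condition on all replacements up to and including date $t$ and on all actions before date $t$. The seeds of the current occupants are then independent. The distribution of each depends only on the role, the date and the occupant's record, and not on the game.*

**Proof.** Given the seeds and replacements, the probability of a history is a product with one factor for each player who has taken part. That factor is the probability that he chooses his recorded actions, given his seed and recorded payoffs. The seeds are independent a priori, so Bayes' rule gives the result. □

We can therefore start any game at date $t$ from a given situation, by drawing the seeds from these distributions.

A *query* to a game names a pure profile and returns its payoffs. The next lemma is a form of Rubinstein's lower bound, derived in the Appendix.

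**Lemma 2** *There are constants $\varepsilon_1,c_1>0$ and an integer $Q$, divisible by 5, with the following property. For large $n$ and $n/2\le h\le n$, there is a distribution $\nu$ on $h$-person games, with payoffs that are multiples of $1/Q$, such that any randomized algorithm making at most $2^{c_1n}$ queries to a game drawn from $\nu$ outputs an $\varepsilon_1$-equilibrium with probability at most $2^{-c_1n}$.*

A *switch* consists of three roles, a preferred action $e\in\{0,1\}$, and a *coin*. The coin is a $\{0,1\}$-valued function of the actions of players outside the switch. The payoffs are as follows.

- The *leader* gets 1 if he matches a target and 0 otherwise. The target is $e$ when the coin is 1, and the partner's action when the coin is 0.
- The *partner* gets 1 if he matches the leader and 0 otherwise.
- The *reader* gets $4/5$ from action 0. From action 1 he gets 1 if the leader plays $e$, and 0 otherwise.

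Let $y$ be the leader's probability of playing $e$. The *position* of the switch is 1 if $y\ge0.6$ and 0 otherwise.

**Lemma 3** *Let $\varepsilon\le1/100$. In any $\varepsilon$-equilibrium, the reader's action equals the position of the switch with probability at least $1-10\varepsilon$.*

**Proof.** If one action is better than the other by $d$, a player with regret at most $\varepsilon$ plays the worse action with probability at most $\varepsilon/d$.

If $y<0.6$, action 0 is better for the reader by at least $0.2$, and the claim follows. Suppose $y\ge0.6$. Then $e$ is better for the partner by at least $0.2$, so he plays it with probability at least $1-5\varepsilon$. The leader's target is therefore $e$ with probability at least $3/4$, which gives $y\ge1-2\varepsilon$. Action 1 is now better for the reader by at least $0.2-2\varepsilon\ge0.1$. □

With many switches, some readers will err in almost every period. We correct these errors with a code. Spielman [17] constructed asymptotically good codes with linear-size encoders, which gives the following statement.

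> There are constants $C_0,\delta_0>0$ such that, for every $J$, some Boolean circuit with at most $C_0J$ gates, each having at most two inputs, maps $\{0,1\}^J$ to $\{0,1\}^{J'}$, with $J'\ge J$, so that distinct inputs give outputs differing in at least $\delta_0J'$ places.

We may assume that each output is a separate gate. Given $J$ switches, use their readers as the inputs and assign a role to each gate. The occupant gets 1 if his action equals the gate's function of the current actions of its inputs, and 0 otherwise. Define the *index* $I\in\{0,1\}^J$ to be the string whose codeword is nearest to the actions of the output gates, with ties broken in a fixed way.

**Lemma 4** *Let $\varepsilon\le\min(1/100,\delta_0/40)$. In any $\varepsilon$-equilibrium, the index equals the vector $\xi$ of switch positions with probability at least $1-e^{-\delta_0^2J/8}$.*

**Proof.** We claim that each reader and each gate plays its correct value on input $\xi$ with probability at least $1-10\varepsilon$. For readers this is Lemma 3. If it holds for the inputs of a gate, that gate's target is correct with probability at least $1-20\varepsilon\ge3/4$. The gate then errs with probability at most $2\varepsilon$, and the claim follows by induction.

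The output gates randomize independently, and each errs with probability at most $\delta_0/4$. By Hoeffding's inequality, fewer than $\delta_0J'/2$ of them err, except with the stated probability. □

Our games have no chance moves, so the coins must be made from the players' own randomization. We use the method of extracting random bits with a linear code [5]. Distances between distributions are in total variation.

**Lemma 5** *Let $k=100J$ and let $\pi$ be a distribution on $\{0,1\}^J$. There is a map $\varphi:\{0,1\}^k\to\{0,1\}^J$ with the following property. If its inputs are independent, and fewer than $k/8$ of them have means outside $[1/4,3/4]$, then the distribution of its output is within $2\cdot2^{-J}$ of $\pi$.*

**Proof.** There is a $2J\times k$ matrix over $\mathbb F_2$ in which every nonempty sum of rows has at least $k/4$ ones. Indeed, a random matrix fails with probability at most $2^{2J}e^{-k/8}<1$.

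Apply this matrix to the inputs. Every nonempty parity of the $2J$ resulting bits involves at least $k/8$ inputs with means in $[1/4,3/4]$. Its bias is therefore at most $2^{-k/8}$. By Fourier inversion, the $2J$ bits are within $2^{2J-k/8}\le2^{-J}$ of uniform.

Finally, divide $\{0,1\}^{2J}$ into $2^J$ classes whose relative sizes are each within $2^{-2J}$ of the corresponding probability under $\pi$. Let $\varphi$ report the class. This adds at most $2^{-J}$ to the distance. □

## 5 Proof of Theorem 1

Set

$$\varepsilon=\varepsilon_0=\min\Big(\frac1{100},\frac{\delta_0}{40},\frac{\varepsilon_1}2\Big),\qquad J=\Big\lfloor\frac{n}{2(203+C_0)}\Big\rfloor,\qquad c=\min\Big(\frac{c_1}3,\frac1{400(203+C_0)}\Big).$$

Let $W=\lceil10T^2\rceil$. For large $n$ we have

$$T\le2^{cn}\le2^{J/100},\qquad W\le2^{c_1n}.\tag{1}$$

Consider only games whose payoffs are multiples of $1/Q$. There are finitely many of these. So if the first assertion of the theorem is false, there is a date $t_0$ such that

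$$P_G(t,\varepsilon)>2^{-cn}\quad\text{for all such }G\text{ and all }t\ge t_0.\tag{2}$$

Put $t_1=t_0+W$. We shall construct a game that violates (2) at $t_1$.

Assign $200J$ roles to $k=100J$ separate pairs, each playing matching pennies with payoffs 0 and 1. Assign $3J$ roles to switches and at most $C_0J$ to the encoder. The remaining set $H$ contains $h\ge n/2$ roles.

For each $\xi\in\{0,1\}^J$ we shall choose a game $g_\xi$ on $H$. When the index is $I$, the players in $H$ are paid according to $g_I$. The vector of coins will be a function $\varphi$ of the actions of the first members of the $k$ pairs. It remains to choose the preferred actions, the map $\varphi$ and the games $g_\xi$.

**Step 1. Balancing the switches.**

Consider the leader and partner of switch $j$ in isolation. Give them preferred action $e$, and replace their coin by independent tosses that equal 1 with probability $\beta$. Let $p_j(e,\beta)$ be the probability of position 1 at date $t_1$ when both players are newcomers at date $t_0$.

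Starting from any other situation changes this probability by less than $0.01$. To see this, give the two processes the same replacement dates. Once both players are replaced in the same period, the processes can be made to coincide. The probability that this never happens by $t_1$ is

$$(1-T^{-2})^W\le e^{-10}<0.01.\tag{3}$$

When $\beta=0$, play does not depend on $e$. The leader cannot put probability $0.6$ on both actions, so we can choose $e_j$ with $p_j(e_j,0)\le1/2$.

Next apply (2) to the game in which each leader $j$ gets 1 for playing $e_j$, and all other payoffs are 0. The leaders evolve independently, each exactly as he would with $\beta=1$. In an $\varepsilon$-equilibrium every one of them puts probability at least $0.6$ on his preferred action. By (1) and (2), the product of the probabilities of these $J$ events at $t_1$ exceeds $2^{-J/100}$. Hence fewer than $J/50$ of the probabilities are below $0.51$.

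For every other $j$, (3) gives $p_j(e_j,1)\ge1/2$. Now $p_j(e_j,\beta)$ is a polynomial in $\beta$, since only $W$ tosses are involved. There is therefore a $\beta_j$ with $p_j(e_j,\beta_j)=1/2$. For the exceptional switches set $\beta_j=0$. This use of continuity is the one behind Lamport's account of Buridan's principle [13].

Let $\pi$ be the distribution of independent coins with means $\beta_1,\dots,\beta_J$, and take $\varphi$ from Lemma 5. Define the *ideal process* by deleting the matching pennies pairs and drawing the coin vector afresh from $\pi$ at each date from $t_0$ on.

Let $\xi^*$ be the vector of switch positions at $t_1$. In the ideal process, started from any situation, the positions are independent. By (3), for every $\xi$,

$$\Pr(\xi^*=\xi)\le(0.51)^{0.98J}\le2^{-0.9J}.\tag{4}$$

**Step 2. Comparing actual play with the ideal process.**

The matching pennies pairs evolve independently of one another and of the rest of the game. At mixed strategies $(p,q)$, the regrets of a pair sum to $|p-\frac12|+|q-\frac12|$. In an $\varepsilon$-equilibrium, therefore, $p\in[1/4,3/4]$.

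Fix $t\ge t_0$. Let $b_l$ be the probability that the first member of pair $l$ has a mixed strategy outside this interval at date $t$. By (2), $\prod_l(1-b_l)>2^{-cn}$, so $\sum_l b_l\le cn\le k/16$. Hoeffding's inequality shows that $k/8$ or more of these players are outside the interval with probability at most $e^{-k/128}\le2^{-J}$.

Now condition on the past, the current replacements and the current seeds. Outside the exceptional event just bounded, Lemma 5 puts the coin vector within $2\cdot2^{-J}$ of $\pi$. It is also conditionally independent of the current actions outside the pairs.

We can thus couple the actual coins, one period at a time, with independent draws from $\pi$. Actual play outside the pairs then agrees through date $t_1$ with the ideal process started from the same situation at $t_0$, except with probability

$$3W2^{-J}\le2^{-J/2}.\tag{5}$$

This holds for every choice of the games $g_\xi$.

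**Step 3. Choosing the hard games.**

Put $L=\lceil nT\rceil$. Call a situation *young* if every record is shorter than $L$. In any game, the situation at $t_0$ is young except with probability $n(1-1/T)^L\le ne^{-n}$. There are at most $(2Q+2)^{nL}$ young situations. Choose an integer $m=O(n^2T)$ such that $2^m$ exceeds this number.

For a family $g=(g_\xi)$ and a situation $z$, run the ideal process from $z$ at date $t_0$. Say that it *succeeds* if the mixed profile of $H$ at $t_1$ is an $\varepsilon_1$-equilibrium of $g_{\xi^*}$. Let $S_z(g)$ be the probability of success, and put

$$\rho=2^{-c_1n}+2^{-J/2}.$$

**Lemma 6** *There is a family $g$, with payoffs that are multiples of $1/Q$, such that $S_z(g)\le2\rho$ for every young situation $z$.*

The bound must hold for every young $z$ because the actual situation can carry information about $g$ from earlier generations. We treat this information as advice to an algorithm and remove it by considering many runs at once, a technique from complexity theory [1, 6].

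**Proof.** Draw the games $g_\xi$ independently from the distribution $\nu$ of Lemma 2. Fix $z$, and run $m$ copies of the ideal process that are independent given $g$. The probability that all succeed is $\mathbb E\,S_z(g)^m$.

The switches and gates are unaffected by $H$, so their histories are independent of $g$. Say that a copy *touches* the $W$ indices that occur before $t_1$, together with its final vector $\xi^*$. Whether it succeeds depends on $g$ only through the games that it touches.

Condition on the first $l-1$ copies and on all the games they touch. The untouched games are still independent draws from $\nu$. By (1) and (4), the final vector of copy $l$ has already been touched with probability at most

$$m(W+1)2^{-0.9J}=O(n^2T^3)\,2^{-0.9J}\le2^{-J/2}.$$

Suppose it has not been touched. Condition further on the history of the switches and gates in copy $l$, and on all games other than $g_{\xi^*}$. The play of $H$ is now a randomized algorithm that makes at most $W$ queries to $g_{\xi^*}$ and outputs a mixed profile. By Lemma 2 it succeeds with probability at most $2^{-c_1n}$.

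Each copy therefore succeeds with conditional probability at most $\rho$, and so $\mathbb E\,S_z(g)^m\le\rho^m$. Markov's inequality gives $\Pr(S_z(g)>2\rho)\le2^{-m}$. There are fewer than $2^m$ young situations, so some $g$ works for all of them. □

**Step 4. The contradiction.**

Fix this family, which completes the game $G$. Suppose that $x_{t_1}$ is an $\varepsilon$-equilibrium of $G$. By Lemma 4, for large $n$ the index equals $\xi^*$ with probability at least $1-\varepsilon/2$ under $x_{t_1}$. The index is independent of the current actions of $H$. So every expected payoff of a player in $H$ is within $\varepsilon/2$ of its value in $g_{\xi^*}$.

It follows that the profile of $H$ is a $2\varepsilon$-equilibrium, and hence an $\varepsilon_1$-equilibrium, of $g_{\xi^*}$. Combining Lemma 1, (5) and Lemma 6, we obtain

$$P_G(t_1,\varepsilon)\le ne^{-n}+2^{-J/2}+2\rho<2^{-cn}$$

for large $n$. This contradicts (2).

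Finally, if the rules are calendar-free, play starts afresh whenever all $n$ occupants are replaced together. This has probability $T^{-n}>0$ in each period. The time since the last such event converges in distribution, so $P_G(t,\varepsilon)$ converges. Its limit is at most $2^{-cn}$. □

## 6 Long lives

We now prove Theorem 2 for the rule of Section 2. The following estimate is proved in the Appendix.

**Lemma 7** *Let $0<\eta\le1$ and $\lambda=1/(1+e^{1+1/\eta})$. In any $k$-person game, a profile drawn uniformly from $[\lambda,1-\lambda]^k$ is an $\eta$-equilibrium with probability at least $(\eta\lambda/4)^k$.*

Take $\eta=\varepsilon/8$ and the corresponding $\lambda$. To estimate the payoff of an action, a player adds up what it earned during the day, and divides by $s$ times his probability of playing it. He computes his estimated regret from these two numbers and his hat. On a day without replacements, Hoeffding's inequality shows that all $n$ estimated regrets are within $w$ of the true ones, except with probability

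$$\theta=4n\,e^{-s\lambda^2w^2/2}.\tag{6}$$

Define, in this order,

$$v=(\eta\lambda/4)^n,\qquad R=1+\lceil8n/v\rceil,\qquad p=ve^{-4n-3},\qquad K=\lceil\ln(5/\varepsilon)/p\rceil,$$

$$N=(K+1)R,\qquad D=\lceil10nN/\varepsilon\rceil,\qquad A=\lceil D\ln(5n/\varepsilon)\rceil,\qquad w=\frac{\varepsilon}{8(A+1)}.$$

Let $s$ be the least integer for which $\theta\le\min(v/4,\ \varepsilon/(5N))$, and put $T_0=Ds$. For fixed $\varepsilon$ we have $T_0=2^{O(n)}$.

A newcomer's tolerance is $\varepsilon/4$, and it rises by $2w$ each evening. So that one rule serves for all $T\ge T_0$, each player also discards his memory and starts afresh with probability $1/T_0$ per period. Counting these restarts as replacements, the replacement rate lies between $1/T_0$ and $2/T_0$.

**Lemma 8** *In a cycle without replacements, whatever the initial hats, tolerances and restless set, the probability that nobody fails on the last day is at least $p$.*

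**Proof.** Define the *danger* on a given day to be the probability, given the past before that morning's draws, that some player who is not restless will fail.

Each such failure before day $R$ enlarges the restless set. The expected sum of the dangers over the first $R-1$ days is therefore at most $n$. By Markov's inequality, with probability at least $1/2$ one of those days has danger at most $v/4$.

Consider the first such day. As long as the restless set is unchanged, the other players keep their hats and their estimates have the same joint distribution each day. Their tolerances only rise, so the danger remains at most $v/4$. The restless set thus stays unchanged through the morning of day $R$ with probability at least

$$(1-v/4)^R\ge e^{-Rv/2}\ge e^{-4n-1}.$$

On that morning, apply Lemma 7 to the game among the restless players, with the other hats held fixed. With probability at least $v$, all restless players have regret at most $\eta$. Since $\eta+w\le\varepsilon/4$, they then pass unless an estimate is inaccurate. Hence everyone passes with probability at least $v-\theta-v/4\ge v/2$. Multiplying the three bounds proves the lemma. □

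**Proof of Theorem 2.** Fix a large date $t$. Consider the window formed by the current cycle and the $K$ cycles before it. Each of the following has probability at most $\varepsilon/5$:

1. There is a replacement in the window. (The probability is at most $2nNs/T_0$.)
2. Some occupant at date $t$ is more than $As$ periods old. (It is at most $ne^{-A/D}$.)
3. There is no replacement in the window, but some estimate is wrong by more than $w$. (It is at most $N\theta$.)
4. There is no replacement in the window, but each of the $K$ complete cycles ends with a failure. (It is at most $(1-p)^K$.)

Suppose none of these occurs. Then some cycle ends with everyone passing. A player whose tolerance that evening was $\tau$ has true regret at most $\tau+w$. While the hats remain unchanged, his later estimates are at most $\tau+2w$, and his later tolerances are at least that large.

By induction nobody changes hats through date $t$. The age bound gives $\tau\le\varepsilon/4+2w(A+1)=\varepsilon/2$. Hence $x_t$ is an $\varepsilon$-equilibrium. □

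## 7 Observed actions

When actions are visible, the players can keep a shared account of their search by writing it into their play. Searching through a list of profiles and signaling by actions are familiar devices [3, 12]. Here the account must be copied to newcomers without disturbing the equilibrium.

**Proof of Theorem 3.** Put $\lambda=\varepsilon/16$ and $M=\lceil64n/\varepsilon\rceil$. A *candidate* is a profile whose coordinates are multiples of $1/M$ in $[\lambda,1-\lambda]$. There are at most $M^n$ candidates. Arrange them in a fixed cyclic order.

Moving every coordinate by at most $1/M$ changes each regret by at most $2n/M\le\varepsilon/32$. An equilibrium of the game restricted to $[\lambda,1-\lambda]^n$ has regrets at most $\lambda$. So some candidate $y^*$ is an $\varepsilon/8$-equilibrium. Call a candidate *poor* if it is not an $\varepsilon/2$-equilibrium.

Let $B=n\lceil\log_2M\rceil+1$. A day consists of $2B+2$ slots of $s$ periods, and so has length $\ell=(2B+2)s$. Each day has a candidate $y$, determined by the previous day's actions as described below. A player is *informed* if he has watched the whole of the previous day. An uninformed player plays 0. An informed player $i$ acts as follows.

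- In the first slot he plays $y_i$ and estimates his regret as in Section 6. He *complains* if the estimate exceeds $\varepsilon/4$.
- In the next $2B$ slots he sends $B$ bits, which encode $y$ and whether he complains. To send a 1 he plays $y_i+1/M$ for one slot and $y_i-1/M$ for the next. To send a 0 he reverses the order. Observers read the bit by comparing the numbers of ones in the two slots.
- In the last slot he plays $y_i$.

A role is *present* if it plays 1 at least once in the last slot. A present role must have been held by an informed player throughout the earlier slots.

To obtain tomorrow's candidate, read the candidate sent by the lowest-numbered present role. Advance it one place if all roles are present and someone is read as complaining. Otherwise keep it. If nobody is present, or the message is invalid, use a fixed default candidate. All informed players obtain the same answer.

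Say that a day is *faulty* if one of the following occurs:

1. Every role has a replacement on that day or the day before.
2. A player who is informed and survives the day is not present.
3. A bit sent in full by an informed player is misread.
4. Everyone is informed throughout the first slot, but some estimated regret is wrong by more than $\varepsilon/8$.

By Hoeffding's inequality, the probability of a faulty day is at most

$$\zeta=(2\ell/T)^n+n(1-\lambda)^s+nBe^{-4s/M^2}+4ne^{-s\lambda^2\varepsilon^2/128}.$$

Put $K=\lceil5M^n/\varepsilon\rceil$. We can choose $s$ polynomial in $n$ and $1/\varepsilon$ so that the last three terms sum to at most $\varepsilon/(10K)$. Suppose that $T\ge200nM\ell/\varepsilon^2$. Then $K\zeta\le\varepsilon/5$, and the probability of any replacement during two given days is at most $\varepsilon/5$.

Consider $K$ consecutive days, after the first, of which none is faulty. On each day the candidate stays fixed or advances one place, and it never advances from $y^*$. So it advances at most $M^n$ times. A poor candidate does advance, unless there was a replacement on that day or the day before. Allowing for faulty days, the expected fraction of any $K$ such consecutive days with a poor candidate is at most

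$$M^n/K+\varepsilon/5+K\zeta\le3\varepsilon/5.$$

At the end of each day, record the next candidate and the set of occupants who watched the whole day. These pairs form a finite Markov chain. From every state it moves with positive probability to the default candidate and the empty set, because everyone may be replaced in the second period of a day. Its distribution therefore converges, and the limiting probability of a poor candidate is at most $3\varepsilon/5$.

If the candidate is not poor and everyone is informed, play is an $\varepsilon$-equilibrium throughout the day, including the signaling slots. Hence $\liminf_tP_G(t,\varepsilon)\ge1-4\varepsilon/5$. □

The difference from Theorem 1 can be seen in inequality (3). When both members of a coordination game are replaced, newcomers who can watch the rest of society can learn how the game was settled. Newcomers who see only their payoffs must settle it again.

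## Appendix

**Proof of Lemma 2.** We use the following consequence of Rubinstein [16, Corollary 1.9].

> There are constants $\varepsilon_*,c_*>0$ such that, for all large $h$, no randomized algorithm making at most $2^{c_*h}$ queries finds an $\varepsilon_*$-equilibrium with probability at least $2/3$ in every $h$-person two-action game with payoffs in $[0,1]$.

Put $\varepsilon_1=\varepsilon_*/4$ and $c_1=c_*/8$. Choose a multiple $Q$ of 5 with $1/Q\le\varepsilon_*/2$.

There are finitely many $h$-person games with payoffs that are multiples of $1/Q$. If the lemma failed, the minimax theorem would give a single randomized algorithm that makes at most $2^{c_1n}$ queries and finds an $\varepsilon_1$-equilibrium of each of them with probability at least $2^{-c_1n}$.

Given an arbitrary game, round each queried payoff to the nearest multiple of $1/Q$. This changes regrets by at most $1/Q$. Run the algorithm $\lceil3\cdot2^{c_1n}\rceil$ times. With probability at least $1-e^{-3}$, some output is an $\varepsilon_1$-equilibrium of the rounded game.

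By sampling, estimate all regrets of all outputs to within $\varepsilon_*/8$. Polynomially many queries per output make the total probability of error less than $0.1$. Return the output with the smallest estimated maximum regret. With probability greater than $2/3$, its regrets in the original game are at most

$$\varepsilon_*/4+2(\varepsilon_*/8)+1/Q\le\varepsilon_*.$$

The number of queries is at most $2^{c_*h/2}$ times a polynomial in $h$. This contradicts Rubinstein's bound. □

**Proof of Lemma 7.** Let $X=[\lambda,1-\lambda]^k$, and let $E\subseteq X$ be the set of $\eta$-equilibria in $X$. Put

$$f_i(x)=u_i(1,x_{-i})-u_i(0,x_{-i}),\qquad \Phi_i(x)=\eta\ln\frac{x_i}{1-x_i}-f_i(x).$$

We first show that $\Phi(E)$ contains $[0,\eta]^k$. For $b$ in this cube, the map

$$x\mapsto\Big(\frac1{1+e^{-(f_i(x)+b_i)/\eta}}\Big)_{i=1}^k$$

sends $X$ into itself. By Brouwer's theorem it has a fixed point $x$, which is a logit equilibrium [15] of a perturbed game and satisfies $\Phi(x)=b$.

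If $f_i(x)\ge0$, then $r_i(x)=(1-x_i)f_i\le f_ie^{-f_i/\eta}\le\eta$. If $f_i(x)<0$, then $r_i(x)=x_i|f_i|\le|f_i|e^{1-|f_i|/\eta}\le\eta$. Thus $x\in E$.

Next we bound the Jacobian. The number $f_i(x)$ is the mean of a function of the independent actions $a_j$, with values in $[-1,1]$. The covariance of that function with $a_j$ is $x_j(1-x_j)\,\partial_jf_i(x)$. Bessel's inequality therefore gives

$$\sum_jx_j(1-x_j)\big(\partial_jf_i(x)\big)^2\le1.$$

On $X$ we have $x_j(1-x_j)\ge\lambda/2$. So each row of the Jacobian of $\Phi$ has Euclidean length at most $2\eta/\lambda+\sqrt{2/\lambda}\le4/\lambda$. By Hadamard's inequality and the area formula,

$$\eta^k\le\operatorname{vol}\Phi(E)\le\int_E|\det D\Phi|\le(4/\lambda)^k\operatorname{vol}E.$$

Since $\operatorname{vol}X\le1$, the lemma follows. □

## 8 References

1. Aaronson, Scott, Limitations of quantum advice and one-way communication, *Theory of Computing*, **1**, (2005), 1–28.
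2. Babichenko, Yakov, Uncoupled automata and pure Nash equilibria, *International Journal of Game Theory*, **39**, (2010), 483–502.
3. Babichenko, Yakov, Completely uncoupled dynamics and Nash equilibria, *Games and Economic Behavior*, **76**, (2012), 1–14.
4. Babichenko, Yakov, and Aviad Rubinstein, Communication complexity of approximate Nash equilibria, *Proceedings of STOC*, (2017). arXiv:1608.06580.
5. Chor, Benny, Oded Goldreich, Johan Håstad, Joel Friedman, Steven Rudich, and Roman Smolensky, The bit extraction problem or t-resilient functions, *Proceedings of FOCS*, (1985).
6. Chung, Kai-Min, Siyao Guo, Qipeng Liu, and Luowen Qian, Tight quantum time-space tradeoffs for function inversion, *Proceedings of FOCS*, (2020).
7. Foster, Dean P., and H. Peyton Young, Regret testing: learning to play Nash equilibrium without knowing you have an opponent, *Theoretical Economics*, **1**, (2006), 341–367. Circulated as "Regret testing: a simple payoff-based procedure for learning Nash equilibrium."
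8. Fudenberg, Drew, and David K. Levine, Steady state learning and Nash equilibrium, *Econometrica*, **61**, (1993), 547–573.
9. Germano, Fabrizio, and Gábor Lugosi, Global Nash convergence of Foster and Young's regret testing, *Games and Economic Behavior*, **60**, (2007), 135–154.
10. Hart, Sergiu, and Yishay Mansour, How long to equilibrium? The communication complexity of uncoupled equilibrium procedures, *Games and Economic Behavior*, **69**, (2010), 107–126.
11. Hart, Sergiu, and Andreu Mas-Colell, Uncoupled dynamics do not lead to Nash equilibrium, *American Economic Review*, **93**, (2003), 1830–1836.
12. Hart, Sergiu, and Andreu Mas-Colell, Stochastic uncoupled dynamics and Nash equilibrium, *Games and Economic Behavior*, **57**, (2006), 286–303.
13. Lamport, Leslie, Buridan's principle, *Foundations of Physics*, **42**, (2012), 1056–1066.
14. Lykouris, Thodoris, Vasilis Syrgkanis, and Éva Tardos, Learning and efficiency in games with dynamic population, *Proceedings of SODA*, (2016).
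15. McKelvey, Richard D., and Thomas R. Palfrey, Quantal response equilibria for normal form games, *Games and Economic Behavior*, **10**, (1995), 6–38.
16. Rubinstein, Aviad, Settling the complexity of computing approximate two-player Nash equilibria, *Proceedings of FOCS*, (2016). arXiv:1606.04550.
17. Spielman, Daniel A., Linear-time encodable and decodable error-correcting codes, *IEEE Transactions on Information Theory*, **42**, (1996), 1723–1731.
18. Yongacoglu, Bora, Gürdal Arslan, Lacra Pavel, and Serdar Yüksel, Paths to equilibrium in games, *Advances in Neural Information Processing Systems*, (2024). arXiv:2403.18079.
19. Young, H. Peyton, Learning by trial and error, *Games and Economic Behavior*, **65**, (2009), 626–643.
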